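\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On solving dissipative initial value problems with analytic solutions in a nearly optimal number of implicit steps\\ by filtered Sinc-collocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double-exponential (DE) Sinc-collocation method turns an initial value problem into a large nonlinear system. Recently, Yamamoto and Tanaka proved that Gauss--Seidel type iteration solves this system rapidly, but their bound grows exponentially with the Lipschitz constant. In this paper, we treat dissipative problems of arbitrary stiffness. We modify the Sinc weights by a frequency filter and make one implicit Euler step at each of the $2N+1$ sample points. Once $N$ exceeds an absolute constant, the iteration is a global contraction in a weighted norm, with factor $O(\log\log N/\log N)$, for every continuous dissipative right-hand side. If the solution satisfies the usual DE analyticity condition, accuracy $\varepsilon$ is reached in $O(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ implicit steps, with a constant that depends only on the parameters of that condition. We also prove that this is nearly optimal. When the condition admits solutions with nonzero slope at the endpoints and the dimension is unrestricted, every deterministic algorithm based on implicit steps, function values and Jacobians needs $\Omega(\log^2(1/\varepsilon))$ of them in the worst case.
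\end{abstract}

\section{Introduction}
The subject of this paper is the initial value problem
\begin{equation}
\frac{\mathrm d\bm x}{\mathrm dt}=\bm f(t,\bm x)\quad(a<t<b),\qquad \bm x(a)=\bm x_a\in\mathbb R^n,
\label{eq:ODE}
\end{equation}
where $\bm f$ is nonlinear and may be arbitrarily stiff. Sinc methods for \eqref{eq:ODE} are attractive because they remain very accurate when the solution has endpoint singularities. Stenger \cite{Stenger} uses the single-exponential (SE) transformation. Nurmuhammad et al.~\cite{NMM} use the double-exponential (DE) transformation and report good accuracy on stiff examples. For linear problems, Okayama \cite{Okayama} proves that the DE methods with $O(N)$ sample points have error $O(\exp(-cN/\log N))$. Ogata \cite{Ogata} obtains the exponent $-cN/\log^2N$ with the IMT-DE transformation.

In each case, the unknowns at all sample points are coupled. Liu and Wu \cite{LiuWu} study preconditioners for the resulting systems. Ogata \cite{Ogata} solves them by a Gauss--Seidel type iteration, and Yamamoto and Tanaka \cite{YT} explain its speed. If $\bm f$ has Lipschitz constant $L$ and the step size is $h=\log N/N$, their bound on the convergence factor is of order
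\[
\exp\bigl(1.1L(b-a)(1+h)\bigr)\,L(b-a)\,h\log N .
\]
For a stiff problem, this guarantees convergence only when $N$ is enormous. Two questions arise. Can an almost exponentially accurate discretization be solved by sweeping through the sample points, at a rate unaffected by stiffness? If so, could some other algorithm be substantially cheaper?

In this paper, we answer both questions for dissipative problems (Assumption~\ref{as:diss}). Our unit of cost is the \emph{implicit step}, that is, the solution of one $n$-dimensional equation
\begin{equation}
\bm y=\bm z+\gamma\bm f(t,\bm y),\qquad \gamma\ge0 .
\label{eq:step}
\end{equation}
We change the Sinc weights by a filter that depends only on $N$. For $N$ larger than an absolute constant, the Gauss--Seidel type iteration then converges from any starting value, with a factor that is independent of the problem and tends to zero as $N\to\infty$ (Theorem~\ref{th:GS}). With the original weights, the same iteration can diverge (Theorem~\ref{th:div}). If the solution belongs to the usual DE class (Assumption~\ref{as:DE}), the error after $\lceil N/\log^2N\rceil$ sweeps is $O(N^2\exp(-dN/\log^2N))$ (Theorem~\ref{th:err}). Finally, we prove a lower bound for all deterministic algorithms in high dimension (Theorem~\ref{th:low}), for those DE classes that admit nonzero slopes at the endpoints. For these classes, the worst-case number $Q(\varepsilon)$ of implicit steps needed for accuracy $\varepsilon$ satisfies
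\begin{equation}
c\log^2\frac1\varepsilon\ \le\ Q(\varepsilon)\ \le\ C\log^2\frac1\varepsilon\,\Bigl(\log\log\frac1\varepsilon\Bigr)^2 ,
\label{eq:main}
\end{equation}
and the upper bound is attained by the Gauss--Seidel type iteration. For comparison, DE quadrature needs only $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ function values.

Sweeps made of implicit steps are well known for polynomial collocation, as triangular splittings \cite{HS,BIM} and as spectral deferred corrections \cite{DGR,Weiser}. Their theory mainly concerns the order gained per sweep (see \cite{BFRV} for recent results) or the amplification factor for the linear test equation with a given number of nodes. The theory of B-convergence \cite[Chapter IV]{HW} gives error bounds independent of stiffness, but assumes that the coupled equations have been solved. To our knowledge, neither a nonlinear contraction estimate uniform in both stiffness and accuracy nor the lower bound in \eqref{eq:main} was available. We borrow the energy argument of B-convergence theory, together with the standard use of generating functions on a circle. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin \cite{NY}, which Park and Ryu \cite{PR} apply to fixed-point problems and stationary monotone inclusions.

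Section~\ref{sec:method} defines the method and Section~\ref{sec:analysis} analyzes it. The key estimate for the weights is proved in Section~\ref{sec:key}, and the lower bound in Section~\ref{sec:low}. Section~\ref{sec:concl} lists what remains open.

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\ii$ for the imaginary unit. We put $\mathcal D_d=\{s\in\mathbb C:|\im s|<d\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend at most on the parameters $d$ and $\beta$ of Assumption~\ref{as:DE}.

\section{The filtered DE Sinc-collocation method}\label{sec:method}
\subsection{Sinc-collocation with a frequency filter}
The DE transformation can be written as
\[
\varphi(s)=a+(b-a)\phi(s),\qquad \phi(s)=\frac1{1+\exp(-\pi\sinh s)} .
\]
For $N\ge3$, let $h=\log N/N$ and $t_j=\varphi(jh)$. We consider simultaneous equations of the form
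\begin{equation}
\widetilde{\bm x}_i=\bm x_a+\sum_{j=-N}^N\omega_{i-j}\bm k_j,\qquad
\bm k_i=h\varphi'(ih)\bm f(t_i,\widetilde{\bm x}_i)\qquad(|i|\le N).
\label{eq:coll}
\end{equation}
In the usual method \cite{NMM,Okayama,YT}, $\omega_k=\sigma(k)$, where $\sigma(y)=\frac12+\frac1\pi\mathrm{Si}(\pi y)$ and $\mathrm{Si}$ is the sine integral. To define new weights, we use $\phi$ a second time, as a cutoff in the frequency variable. Let
\[
\eta=\frac1{\log^2N},\qquad \theta_0=\frac1{\log N},\qquad
\chi(\theta)=\phi\Bigl(\frac{2\theta_0+\theta}{\eta}\Bigr)\phi\Bigl(\frac{2\theta_0-\theta}{\eta}\Bigr),
\]
and
\begin{equation}
\omega_k=\frac12+\frac1\pi\int_0^\pi\left\{\frac{\chi(\theta)}{\theta}+\frac{1-\chi(\theta)}{2\tan(\theta/2)}\right\}\sin k\theta\dd\theta\qquad(k\in\mathbb Z).
\label{eq:omega}
\end{equation}
If $\chi$ is replaced by $1$, this gives $\sigma(k)$. If $\chi$ is replaced by $0$, it gives the weights $\omega_k^0=(1+\operatorname{sgn}k)/2$ of the implicit midpoint rule. The function $\psi(\theta)=1/\theta-\frac12\cot(\theta/2)$ is odd and analytic in $|\theta|<2\pi$, and we have
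\begin{equation}
c_k\equiv\omega_k-\omega_k^0=\frac1{2\pi\ii}\int_{-\pi}^{\pi}\chi\psi\,e^{\ii k\theta}\dd\theta,\qquad
\sigma(k)-\omega_k=\frac1{2\pi\ii}\int_{-\pi}^{\pi}(1-\chi)\psi\,e^{\ii k\theta}\dd\theta .
\label{eq:ck}
\end{equation}
Note that $c_{-k}=-c_k$. Since $0<\chi<1$ on the real axis, the weights are bounded uniformly in $k$ and $N$.

\subsection{Solution of the equations by implicit steps}
We collect the increments in $\bm K=(\bm k_{-N},\dots,\bm k_N)\in\mathbb R^{(2N+1)n}$. One sweep of the Gauss--Seidel type iteration computes, for $i=-N,\dots,N$ in this order,
\begin{equation}
\widetilde{\bm x}_i^{(\nu+1)}=\bm x_a+\sum_{j=-N}^{i}\omega_{i-j}\bm k_j^{(\nu+1)}+\sum_{j=i+1}^{N}\omega_{i-j}\bm k_j^{(\nu)},\qquad
\bm k_i^{(\nu+1)}=h\varphi'(ih)\bm f(t_i,\widetilde{\bm x}_i^{(\nu+1)}).
\label{eq:GS}
\end{equation}
Unlike in \cite{Ogata,YT}, the diagonal term uses the new value. Let $\bm z_i$ be the right-hand side of the first equation without the term $j=i$. Since $\omega_0=1/2$, the vector $\widetilde{\bm x}_i^{(\nu+1)}$ is obtained by one implicit step \eqref{eq:step} with $t=t_i$, $\bm z=\bm z_i$ and $\gamma=h\varphi'(ih)/2$. Then $\bm k_i^{(\nu+1)}=2(\widetilde{\bm x}_i^{(\nu+1)}-\bm z_i)$. A sweep thus consists of $2N+1$ implicit steps and $O(nN^2)$ further arithmetic operations.

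As the approximate solution after $\nu$ sweeps, we take the Sinc--Nystr\"om interpolant
\begin{equation}
\widetilde{\bm x}^{(\nu)}(t)=\bm x_a+\sum_{j=-N}^N\sigma\Bigl(\frac{\varphi^{-1}(t)}h-j\Bigr)\bm k_j^{(\nu)},
\label{eq:dense}
\end{equation}
extended to $t=a$ and $t=b$ by continuity.

\section{Convergence analysis for dissipative problems}\label{sec:analysis}
Our only condition on the right-hand side is the following.

\begin{assumption}\label{as:diss}
For every $t\in(a,b)$, the map $\bm f(t,\cdot):\mathbb R^n\to\mathbb R^n$ is continuous and dissipative, that is,
$\ip{\bm f(t,\bm x)-\bm f(t,\bm y)}{\bm x-\bm y}\le0$ for all $\bm x,\bm y\in\mathbb R^n$.
\end{assumption}

This covers gradient flows of differentiable convex functions, and also undamped oscillations of any frequency. By Minty's theorem \cite{Minty}, it implies that \eqref{eq:step} has exactly one solution. Hence the sweep \eqref{eq:GS} is well defined for every $\bm K^{(\nu)}$.

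We introduce the generating functions
\[
W(z)=\sum_{k\ge0}\omega_k^0z^k=\frac{1+z}{2(1-z)},\qquad P(z)=\sum_{k=1}^{2N}c_kz^k .
\]
For $|z|=e^{-y}<1$, we have
\begin{equation}
\frac12\tanh\frac y2\ \le\ \re W(z)=\frac{1-|z|^2}{2|1-z|^2}\ \le\ \frac12\coth\frac y2 .
\label{eq:ReW}
\end{equation}
The analysis rests on the next lemma, whose proof is postponed to Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
Let $r=e^{-\eta/2}$. There is an absolute constant $C_0$ such that, for $N\ge3$ and $|z|=r$,
\[
\max\{|P(z)|,|P(1/z)|\}\le\varrho_N\re W(z),\qquad \varrho_N=C_0\frac{\log\log N}{\log N}.
\]
\end{lemma}

We fix an absolute constant $N_0\ge3$ such that $\varrho_N\le1/22$ and $\eta N>2$ for all $N\ge N_0$. For such $N$, we put $\mu_N=\varrho_N/(1-\varrho_N)$, so that $\mu_N\le1/21<e^{-3}$.

\subsection{Global convergence of the iteration}\label{sec:global}
Let $N\ge N_0$. For $\bm U=(\bm u_{-N},\dots,\bm u_N)$, write $\bm U(z)=\sum_j\bm u_jz^{j+N}$. If $A(z)=\sum_{k\in\mathbb Z}a_kz^k$ has real coefficients and converges absolutely on $|z|=\rho$, Parseval's identity gives
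\begin{equation}
\sum_{i=-N}^N\rho^{2(i+N)}\Bigl\langle\sum_{j=-N}^Na_{i-j}\bm u_j,\bm v_i\Bigr\rangle
=\frac1{2\pi}\int_{-\pi}^{\pi}\re\bigl\{A(z)\bm V(z)^*\bm U(z)\bigr\}\dd\theta,\qquad z=\rho e^{\ii\theta}.
\label{eq:Pars}
\end{equation}
We define a norm by
\[
\|\bm U\|_*^2=\frac1{2\pi}\int_{-\pi}^{\pi}\re W(re^{\ii\theta})\,\|\bm U(re^{\ii\theta})\|^2\dd\theta .
\]
By \eqref{eq:ReW} and $r^{4N}=e^{-2\eta N}$,
\begin{equation}
\tfrac12\tanh(\eta/4)\,e^{-2\eta N}\|\bm U\|^2\le\|\bm U\|_*^2\le\tfrac12\coth(\eta/4)\,\|\bm U\|^2 .
\label{eq:equiv}
\end{equation}

Apply one sweep to two arbitrary inputs. Let $\bm U$ be the difference of the inputs, $\bm V$ the difference of the outputs, and $\bm e_i$ the difference of the two values of $\widetilde{\bm x}_i$. Then
\[
\bm e_i=\sum_{j\le i}\omega_{i-j}\bm v_j+\sum_{j>i}\omega_{i-j}\bm u_j .
\]
Since $|i-j|\le2N$, the two sums are generated by $W(z)+P(z)$ and $-P(1/z)$, respectively. Assumption~\ref{as:diss} and $\varphi'>0$ give $\ip{\bm e_i}{\bm v_i}\le0$. We multiply this by $r^{2(i+N)}$ and sum over $i$. By \eqref{eq:Pars}, Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality,
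\begin{equation}
0\ge(1-\varrho_N)\|\bm V\|_*^2-\varrho_N\|\bm U\|_*\|\bm V\|_* .
\label{eq:energy}
\end{equation}
Thus $\|\bm V\|_*\le\mu_N\|\bm U\|_*$, and the sweep is a contraction on the whole space. Its fixed points are exactly the solutions of \eqref{eq:coll}. Banach's fixed-point theorem, \eqref{eq:equiv} and $\coth(\eta/4)\le5/\eta$ now yield our first result.

\begin{theorem}\label{th:GS}
Let Assumption~\ref{as:diss} hold and let $N\ge N_0$. Then the equations \eqref{eq:coll} with the weights \eqref{eq:omega} have a unique solution $\bm K^\star$. For every $\bm K^{(0)}$, the iterates \eqref{eq:GS} satisfy
\[
\|\bm K^{(\nu+1)}-\bm K^\star\|_*\le\mu_N\|\bm K^{(\nu)}-\bm K^\star\|_*,\qquad
\|\bm K^{(\nu)}-\bm K^\star\|\le\frac5\eta\,e^{\eta N}\mu_N^\nu\,\|\bm K^{(0)}-\bm K^\star\| .
\]
The factor $\mu_N=O(\log\log N/\log N)$ does not depend on $\bm f$, $n$, $\bm x_a$ or $[a,b]$.
\end{theorem}

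Yamamoto and Tanaka found that their iteration speeds up as $N$ grows. Theorem~\ref{th:GS} gives a bound with the same behavior, uniformly over all dissipative problems.

\subsection{Accuracy and number of implicit steps}\label{sec:acc}
For the error estimate, we need regularity of the solution, but none of $\bm f$. Let $0<d<\pi/2$, $\beta>0$ and $M>0$.

\begin{assumption}\label{as:DE}
Problem \eqref{eq:ODE} has a solution $\bm x\in C[a,b]\cap C^1(a,b)$. The function $\bm g(s)=\frac{\mathrm d}{\mathrm ds}\bm x(\varphi(s))$ extends analytically to $\mathcal D_d$, where it satisfies $\|\bm g(s)\|\le M\exp(-\beta\cosh\re s)$.
\end{assumption}

The solution is unique by Assumption~\ref{as:diss}. By Lemma~\ref{lem:phi} in the appendix, Assumption~\ref{as:DE} holds for every $\beta<\pi\alpha\cos d$ and a suitable $M$ if $\bm x'$ is analytic on the Riemann surface $\varphi(\mathcal D_d)$ and is $O(|(t-a)(b-t)|^{\alpha-1})$ there. This is the customary condition for DE formulas \cite{Okayama}.

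We first show that the stability constant of \eqref{eq:coll} is only $O(N)$.

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{as:diss} hold and let $N\ge N_0$. Suppose that
\[
\bm y_i=\bm x_a+\sum_{j=-N}^N\omega_{i-j}\bm g_j+\bm\delta_i,\qquad \bm g_i=h\varphi'(ih)\bm f(t_i,\bm y_i)\qquad(|i|\le N).
\]
Then $\bm G=(\bm g_i)$ and $\bm\Delta=(\bm\delta_i)$ satisfy $\|\bm G-\bm K^\star\|\le16e^2N\|\bm\Delta\|$.
\end{lemma}

\begin{proof}
Let $\Omega(z)=W(z)+P(z)-P(1/z)$. The function $\re(\Omega-W/2)$ is harmonic in $0<|z|<1$. It is nonnegative on $|z|=r$ by Lemma~\ref{lem:key}. Its lower limit at each point of $|z|=1$ is also nonnegative, because $\re W>0$ in the disk and $P(z)-P(1/z)$ is continuous and purely imaginary on the circle. By the minimum principle, $\re\Omega\ge\frac12\re W$ for $r\le|z|<1$. In particular, on the circle of radius $\rho=e^{-1/N}>r$,
\[
\re\Omega(z)\ge\frac14\tanh\frac1{2N}\ge\frac1{16N}.
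\]
Put $\bm V=\bm G-\bm K^\star$. Dissipativity gives $\ip{\sum_j\omega_{i-j}\bm v_j+\bm\delta_i}{\bm v_i}\le0$. Hence, by \eqref{eq:Pars},
\[
\frac1{16N}\sum_i\rho^{2(i+N)}\|\bm v_i\|^2\le\sum_i\rho^{2(i+N)}\|\bm\delta_i\|\,\|\bm v_i\| .
\]
The claim follows from the Cauchy--Schwarz inequality and $e^{-4}\le\rho^{2(i+N)}\le1$.
\end{proof}

Next, we estimate the accuracy lost by filtering.

\begin{lemma}\label{lem:cons}
Let Assumption~\ref{as:DE} hold and put $\bm g_j=h\bm g(jh)$. For all $s\in\mathbb R$ and $|i|\le N$, the vectors
\[
\bm x(\varphi(s))-\bm x_a-\sum_{j=-N}^N\sigma(s/h-j)\bm g_j
\qquad\text{and}\qquad
\bm x(t_i)-\bm x_a-\sum_{j=-N}^N\omega_{i-j}\bm g_j
\]
have norm at most $CMe^{-d\eta N}$.
\end{lemma}

\begin{proof}
We use the classical error bound for Sinc indefinite integration \cite[Section 3.6]{Stenger}. For a function that is analytic in $\mathcal D_d$ and bounded as in Assumption~\ref{as:DE}, and for $0<h\le1$, it gives
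\begin{equation}
\sup_{s\in\mathbb R}\Bigl\|\int_{-\infty}^s\bm g(s')\dd s'-\sum_{j\in\mathbb Z}\sigma(s/h-j)\bm g_j\Bigr\|\le CMe^{-\pi d/h}.
\label{eq:Stenger}
\end{equation}
The vector case follows by applying the scalar case to $\bm v^\top\bm g$ for real unit vectors $\bm v$.

Let $\widehat{\bm g}(\xi)=\int_{\mathbb R}\bm g(s)e^{-\ii\xi s}\dd s$. Shifting the path of integration gives $\|\widehat{\bm g}(\xi)\|\le CMe^{-d|\xi|}$. By Poisson's summation formula,
\[
\bm S(\theta)\equiv\sum_{j\in\mathbb Z}\bm g_je^{-\ii j\theta}=\sum_{l\in\mathbb Z}\widehat{\bm g}\Bigl(\frac{\theta+2\pi l}h\Bigr),
\qquad \|\bm S(\theta)\|\le CMe^{-d|\theta|/h}\quad(|\theta|\le\pi).
\]
For real $|\theta|\le\theta_0$, Lemma~\ref{lem:phi} with $d=\beta=1$ gives $1-\chi(\theta)\le2\phi(-\log N)\le Ce^{-N/2}$. Therefore, by \eqref{eq:ck}, for every integer $k$,
\begin{equation}
\Bigl\|\sum_{j\in\mathbb Z}\{\sigma(k-j)-\omega_{k-j}\}\bm g_j\Bigr\|
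\le\frac1{2\pi}\int_{-\pi}^{\pi}(1-\chi)|\psi|\,\|\bm S\|\dd\theta
\le CM\bigl(e^{-N/2}+e^{-d\theta_0/h}\bigr).
\label{eq:filt}
\end{equation}
Finally, $\sigma$ and $\omega_k$ are bounded, so omitting the terms with $|j|>N$ changes each sum by at most
\begin{equation}
C\sum_{|j|>N}\|\bm g_j\|\le CM\int_{Nh}^\infty e^{-\beta\cosh s}\dd s\le CMe^{-\beta N/2}.
\label{eq:tail}
\end{equation}
Since $\theta_0/h=\eta N$ and $\eta\to0$, the right-hand sides of \eqref{eq:Stenger}--\eqref{eq:tail} are at most $CMe^{-d\eta N}$.
\end{proof}

\begin{theorem}\label{th:err}
Let Assumptions~\ref{as:diss} and~\ref{as:DE} hold, let $N\ge N_0$, and start from $\bm K^{(0)}=\bm0$. Then
\begin{equation}
\max_{a\le t\le b}\|\bm x(t)-\widetilde{\bm x}^{(\nu)}(t)\|\le CMN^2\bigl(e^{-d\eta N}+e^{\eta N}\mu_N^\nu\bigr),
\label{eq:err}
\end{equation}
where $C$ depends only on $d$ and $\beta$. In particular, after $\nu=\lceil N/\log^2N\rceil$ sweeps, the error is at most $CMN^2\exp(-dN/\log^2N)$.
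\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stab} with $\bm y_i=\bm x(t_i)$, so that $\bm g_i=h\bm g(ih)$. Lemma~\ref{lem:cons} gives $\|\bm G-\bm K^\star\|\le CMN^{3/2}e^{-d\eta N}$. Since $\|\bm G\|\le\sum_j\|\bm g_j\|\le CM$, we also have $\|\bm K^\star\|\le CM$. Theorem~\ref{th:GS} then yields
\[
\|\bm K^{(\nu)}-\bm G\|\le CM\bigl(N^{3/2}e^{-d\eta N}+\eta^{-1}e^{\eta N}\mu_N^\nu\bigr).
\]
Replacing $\bm K^{(\nu)}$ by $\bm G$ changes \eqref{eq:dense} by at most $C\sqrt N\|\bm K^{(\nu)}-\bm G\|$. The first bound of Lemma~\ref{lem:cons} now gives \eqref{eq:err}. If $\nu\ge\eta N$, then $e^{\eta N}\mu_N^\nu\le e^{-2\eta N}\le e^{-d\eta N}$.
\end{proof}

\begin{remark}
The implicit steps need not be exact. Suppose each is solved with error at most $\delta$. This adds a defect of size $O(N\delta)$ to each equation in \eqref{eq:GS}. By the argument leading to \eqref{eq:energy}, the output of a sweep changes by $O(N^{3/2}\eta^{-1/2}\delta)$ in $\|\cdot\|_*$. Summing a geometric series and using \eqref{eq:equiv}, we see that \eqref{eq:err} acquires the additional term $CN^3e^{\eta N}\delta$.
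\end{remark}

\begin{remark}
Theorem~\ref{th:err} is uniform in the stiffness for fixed $d$, $\beta$ and $M$. A thin initial layer makes $M$ large, and in that case the SE transformation $\varphi(s)=a+(b-a)/(1+e^{-s})$ can be used. Theorem~\ref{th:GS} and Lemma~\ref{lem:stab} are unchanged, since they use only $h\varphi'>0$. If $\|\bm g(s)\|\le Me^{-\beta|\re s|}$ on $\mathcal D_d$ and $h=(N\log N)^{-1/2}$, the proofs above give \eqref{eq:err} with $\exp(-\min\{d,\beta\}\sqrt{N/\log N})$ in place of $e^{-d\eta N}$.
\end{remark}

\subsection{Intuitive explanation for the role of the filter}
Yamamoto and Tanaka \cite{YT} attribute the accuracy of the Sinc method to its violation of causality, and the speed of the iteration to the smallness of that violation. In the stiff case, the violation has to be compared with the stability margin of the causal part. The midpoint rule is causal, and the weight $r^{2i}$ gives it a margin of order $\eta/\theta^2$ at a frequency $\theta\gg\eta$. The correction that makes it exact at that frequency has size $\psi(\theta)\simeq\theta/12$. The correction is therefore harmless where $\theta^3\ll\eta$.

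To be compatible with the weight, the cutoff must be analytic and bounded in a strip of width about $\eta$. The DE function achieves this while passing from exponentially close to $1$ to exponentially close to $0$ within a distance $O(\eta\log N)$. This leaves room for a passband of width $1/\log N$.

An implicit diagonal alone is not enough, as the following result shows. It is proved in Appendix~\ref{app:div}.

\begin{theorem}\label{th:div}
Apply the sweep \eqref{eq:GS} with the original weights $\sigma(k)$, on $m$ consecutive sample points and with any $h>0$, to $x'=-\lambda x$. There are an absolute constant $q>1$ and infinitely many $m$ for which the iteration matrix has spectral radius greater than $q^m$ for all sufficiently large $\lambda$.
\end{theorem}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}
All constants in this section are absolute. Note that $\eta\le\theta_0<1$. By Lemma~\ref{lem:phi} with $d=\beta=1$, the filter is analytic for $|\im\theta|\le\eta$ and satisfies there
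\begin{equation}
|\chi|\le C,\qquad \int_{\mathbb R}|\chi'(y+\ii\eta)|\dd y\le C,\qquad
|\chi(\theta)|+\eta|\chi'(\theta)|\le Ce^{-N/2}\quad\text{if }|\re\theta|\ge3\theta_0 .
\label{eq:chi}
\end{equation}
For the last bound, observe that one factor of $\chi$ then has an argument with real part at most $-\log N$, while the other factor and its derivative are bounded by $C$ and $C/\eta$.

We begin with the second differences of $c_k$. By \eqref{eq:ck},
\[
c_{k+1}-2c_k+c_{k-1}=\frac1{2\pi\ii}\int_{-\pi}^\pi H(\theta)e^{\ii k\theta}\dd\theta,\qquad
H(\theta)=-4\sin^2(\theta/2)\,\psi(\theta)\chi(\theta).
\]
The factor in front of $\chi$ has a triple zero at the origin. Hence
$|H'|\le C(|\theta|^2|\chi|+|\theta|^3|\chi'|)$
on the rectangle $|\re\theta|\le\pi$, $0\le\im\theta\le\eta$. By \eqref{eq:chi}, the integral of $|H'|$ along the top side is at most $C\theta_0^3$. On the vertical sides, $|H|+|H'|\le Ce^{-N/2}/\eta$. We integrate by parts once and move the path to these three sides. This gives
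\begin{equation}
|c_{k+1}-2c_k+c_{k-1}|\le\frac Ck\Bigl(\theta_0^3e^{-\eta k}+\frac{e^{-N/2}}\eta\Bigr)\le\frac{C\theta_0^3}k\,e^{-\eta k}\qquad(1\le k\le2N).
\label{eq:d2}
\end{equation}
The second inequality holds because $\exp(-N/2+2\eta N)\log^5N$ is bounded for $N\ge3$. The same change of path in \eqref{eq:ck}, and a direct estimate for $k=1$, give
\begin{equation}
|c_k|\le Ce^{-\eta k}\quad(1\le k\le2N),\qquad |c_1|\le C\int_0^\pi\theta^2\chi(\theta)\dd\theta\le C\theta_0^3 .
\label{eq:c1}
\end{equation}

Now write $(\zeta-2+\zeta^{-1})P(\zeta)=\sum_{k=0}^{2N+1}\alpha_k\zeta^k$. Since $c_0=0$, the coefficients are
\[
\alpha_0=c_1,\qquad \alpha_k=c_{k+1}-2c_k+c_{k-1}\ \ (1\le k<2N),\qquad \alpha_{2N}=c_{2N-1}-2c_{2N},\qquad\alpha_{2N+1}=c_{2N}.
\]
From \eqref{eq:d2}, \eqref{eq:c1} and $\sum_{k\ge1}e^{-\eta k/2}/k\le\log(4/\eta)$, we obtain
\[
\sum_{k=0}^{2N+1}|\alpha_k|e^{\eta k/2}\le C\theta_0^3\{1+\log(4/\eta)\}+Ce^{-\eta N}\le C\theta_0^3\log\log N .
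\]
Let $|z|=r$ and $\zeta\in\{z,1/z\}$. Then $|\zeta|\le e^{\eta/2}$ and $|\zeta-2+\zeta^{-1}|=|1-z|^2/r$. Thus
$|1-z|^2|P(\zeta)|\le C\theta_0^3\log\log N$.
On the other hand, $|1-z|^2\re W(z)=(1-e^{-\eta})/2\ge\eta/4$. Since $\theta_0^3/\eta=1/\log N$, the lemma follows. \qed

\section{A lower bound for arbitrary deterministic algorithms}\label{sec:low}
A \emph{query} is a triple $(t,\gamma,\bm z)\in[a,b]\times[0,\infty)\times\mathbb R^n$. The reply consists of the solution $\bm y$ of \eqref{eq:step}, the value $\bm w=\bm f(t,\bm y)$, and the Jacobian of $\bm f(t,\cdot)$ at $\bm y$, whenever these exist. The case $\gamma=0$ is an ordinary evaluation. An \emph{algorithm} knows all the data except $\bm f$. It chooses each query as a deterministic function of the earlier replies, and finally returns an approximation to $\bm x(b)$. All other computations are exact and free.

\begin{theorem}\label{th:low}
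Let $0<d<\pi/2$ and $0<\beta<\pi\cos d$. There is a constant $C=C(d,\beta)$ with the following property. Let $M>0$, $Q\ge2$, $n\ge CQ^2\log^2Q$ and $\bm x_a=\bm0$. For every algorithm that makes at most $Q$ queries, there is a problem satisfying Assumptions~\ref{as:diss} and~\ref{as:DE} on which its error is at least
\[
M\exp(-C\sqrt Q).
\]
The function $\bm f$ can be taken continuous on $[a,b]\times\mathbb R^n$ and globally Lipschitz in $\bm x$, with a constant that depends on the algorithm.
\end{theorem}

The range $\beta<\pi\cos d$ is the one in which Assumption~\ref{as:DE} admits nonconstant linear functions of $t$.

\begin{corollary}
Let $0<d<\pi/2$ and $0<\beta<\pi\cos d$. Let $Q(\varepsilon)$ be the least number of queries with which an algorithm achieves error at most $\varepsilon M$ for all $n$ and all problems satisfying Assumptions~\ref{as:diss} and~\ref{as:DE}. Then \eqref{eq:main} holds for all sufficiently small $\varepsilon$.
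\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{th:low}. For the upper bound, use Theorem~\ref{th:err} with $N=\lceil C\log(1/\varepsilon)(\log\log(1/\varepsilon))^2\rceil$. This takes $O(\log(1/\varepsilon))$ sweeps of $2N+1$ queries each.
\end{proof}

To prove Theorem~\ref{th:low}, we reply to the queries before choosing $\bm f$. The part of the solution that is still hidden is described by a positive definite matrix. We show that each query can be answered while its determinant decreases by only a polynomial factor. After an affine change of time, we may assume $[a,b]=[0,1]$.

\subsection{A family of solutions}
Let $p=\lceil\sqrt Q\rceil$, $J=\lfloor\log_2p\rfloor+1$ and $m=pJ$. Put $\vartheta=\pi/4-d/2$ and $\lambda_0=2(\beta+2)/\sin\vartheta>4$. Let $\lambda_1\le\dots\le\lambda_m$ be the numbers $\lambda_0,2\lambda_0,\dots,2^{J-1}\lambda_0$, each repeated $p$ times. Define $\bm\ell\in\mathbb R^m$ and a lower triangular matrix $\Lambda$ by
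\[
\ell_j=\sqrt{2\lambda_j},\qquad \Lambda_{jj}=\lambda_j,\qquad \Lambda_{jk}=\ell_j\ell_k\quad(j>k).
\]
Matrices of this form represent $t\,\mathrm d/\mathrm dt$ in orthonormal M\"untz--Legendre bases; cf.~\cite{BEZ}. We also put
\[
B=\Lambda+\ii I,\qquad R=\|\bm\ell\|^2,\qquad \kappa=\frac1{8R^2}.
\]
Since $1\le R\le2\lambda_04^J$, we have
\begin{equation}
B+B^*=\bm\ell\bm\ell^\top,\qquad \|\Lambda\|_2\le R,\qquad \log(1/\kappa)\le CJ .
\label{eq:B}
\end{equation}
The shift by $\ii I$ gives an inequality that is valid for every step size:
\begin{equation}
\|(I-\tau B)\bm v\|^2=\|\bm v-\tau\Lambda\bm v\|^2+\tau^2\|\bm v\|^2
\ge\frac\tau{2R}\|\bm v\|^2\ge4\kappa\tau(\bm\ell^\top\bm v)^2\qquad(\tau>0,\ \bm v\in\mathbb R^m).
\label{eq:anystep}
\end{equation}
Indeed, if $\tau\ge1/(2R)$, the second term suffices. Otherwise, the first term is at least $\|\bm v\|^2/4$.

Let $m'=(2m+1)Q+3m$. We regard $\mathcal H=\mathbb C^{m\times m'}$ as a real Euclidean space with inner product $\re\tr(X^*Y)$. Its dimension is $2mm'\le CQ^2\log^2Q$. It suffices to construct the problem in $\mathcal H$, since any further components of $\bm f$ can be set to zero. For a real matrix $Y\in\mathcal H$, let
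\[
\bm u_Y(t)=t^BY=\exp(B\log t)\,Y .
\]
As $\lambda_0>1$, this function is in $C^1[0,1]$, with $\bm u_Y(0)=\bm u_Y'(0)=\bm0$.

\begin{lemma}\label{lem:class}
There is a constant $C_1=C_1(d,\beta)$ such that $\bm u_Y$ satisfies the analyticity condition of Assumption~\ref{as:DE} whenever $\|Y\|\le Me^{-C_1p}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}, $\cL=\log\phi$ is analytic in $\mathcal D_d$, and $\cL'(s)=\pi\cosh(s)\phi(-s)$. The derivative of $\bm u_Y(\phi(s))$ is $T(s)Y$, where
\begin{equation}
T(s)=\cL'(s)Be^{\cL(s)B}=\frac1{2\pi\ii}\oint_\Gamma\cL'(s)(\zeta+\ii)e^{(\zeta+\ii)\cL(s)}(\zeta I-\Lambda)^{-1}\dd\zeta .
\label{eq:Dunford}
\end{equation}
Here $\Gamma$ is the boundary of $\{|\arg\zeta|\le\vartheta,\ \lambda_0/2\le|\zeta|\le2\lambda_m\}$. Note that $\lambda_m\le p\lambda_0$.

Let $\zeta\in\Gamma$ and $y=\re s$. If $y\ge0$, then $|\cL'(s)|\le Ce^{-\beta\cosh y}$ by Lemma~\ref{lem:phi}, and hence $|\cL(s)|\le C$. If $y\le0$, then $|\cL'(s)|\le C\cosh y$ and
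\[
\cL(s)=\pi\sinh s+\cL(-s)=-\frac\pi2e^{-s}+O(1),\qquad
\re\{(\zeta+\ii)e^{-s}\}\ge e^{-y}(|\zeta|\sin\vartheta-1)\ge(\beta+1)\cosh y,
\]
where we used $\cos(d+\vartheta)=\sin\vartheta$. In both cases,
\begin{equation}
|\cL'(s)e^{(\zeta+\ii)\cL(s)}|\le e^{Cp}e^{-\beta\cosh y}.
\label{eq:scalar}
\end{equation}

Forward substitution shows that $(\zeta I-\Lambda)^{-1}$ has diagonal entries $1/(\zeta-\lambda_j)$ and, for $j>k$, entries
\[
\frac{\ell_j\ell_k}{(\zeta-\lambda_j)(\zeta-\lambda_k)}\prod_{k<l<j}\frac{\zeta+\lambda_l}{\zeta-\lambda_l}.
\]
This is a scaled form of the product formula in \cite[Lemma 5]{YT}. On $\Gamma$ we have $|\zeta-\lambda_l|\ge c\max\{|\zeta|,\lambda_l\}$ with $c=\min\{\sin\vartheta,1/2\}$. Therefore,
\[
\Bigl|\frac{\zeta+\lambda_l}{\zeta-\lambda_l}\Bigr|\le1+\frac2c\min\Bigl\{\frac{|\zeta|}{\lambda_l},\frac{\lambda_l}{|\zeta|}\Bigr\}.
\]
The sum of these minima over $l$ is at most $4p$, because the distinct $\lambda_l$ form a geometric sequence of ratio $2$. So each entry is at most $Ce^{8p/c}$ in modulus. With \eqref{eq:Dunford}, \eqref{eq:scalar} and $m\le p^2$, we get $\|T(s)\|_2\le e^{C_1p}e^{-\beta\cosh y}$.

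Finally, the real coordinates of $T(s)Y$ are continued analytically by $\frac12(T(s)+\overline{T(\bar s)})Y$ and $\frac1{2\ii}(T(s)-\overline{T(\bar s)})Y$. Their squared norms add up to $\frac12(\|T(s)Y\|^2+\|T(\bar s)Y\|^2)$, which proves the claim.
\end{proof}

\subsection{Construction of the replies}
We use Kirszbraun's theorem \cite{Kirsz}: a Lipschitz map from a subset of a Euclidean space into that space extends to the whole space with the same Lipschitz constant. Two pairs $(\bm y,\bm w)$ and $(\bm y',\bm w')$ are called \emph{compatible} if they are equal or if $\ip{\bm y-\bm y'}{\bm w-\bm w'}<0$.

\begin{lemma}\label{lem:ext}
Given finitely many mutually compatible pairs $(\bm y_j,\bm w_j)$ in a Euclidean space, there is a dissipative Lipschitz map $\bm F$ of that space with $\bm F(\bm y_j)=\bm w_j$. We can require in addition either \textup{(i)} that any two points of its graph are compatible, or \textup{(ii)} that $\bm F$ is constant near each $\bm y_j$.
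\end{lemma}

\begin{proof}
For small $\delta>0$, the map $\bm y_j\mapsto\bm y_j+\delta\bm w_j$ strictly decreases all nonzero distances, so its Lipschitz constant is less than $1$. For (i), let $\bm\Phi$ be its Kirszbraun extension. For (ii), define $\bm y\mapsto\bm y+\delta\bm w_j$ on a ball around each $\bm y_j$. This map is $1$-Lipschitz if the balls are small, and we let $\bm\Phi$ be its extension. In both cases, take $\bm F(\bm y)=(\bm\Phi(\bm y)-\bm y)/\delta$.
\end{proof}

For a subspace $\cF\subset\mathbb R^{m'}$, let $\cE(\cF)\subset\mathcal H$ consist of the matrices whose real and imaginary parts have all their rows in $\cF$. This space is invariant under left multiplication by complex matrices, and $\cE(\cF)^\perp=\cE(\cF^\perp)$.

A \emph{state} $(\cF,X,\Sigma)$ consists of such a subspace, a real matrix $X\in\cE(\cF)$, and a real symmetric positive definite $m\times m$ matrix $\Sigma$. Its \emph{candidates} are the real matrices
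\[
Y=X+Z,\qquad Z\in\cE(\cF^\perp),\qquad ZZ^\top=\Sigma .
\]
A \emph{record} is a finite list of triples $(t_j,\bm y_j,\bm w_j)$ with $t_j>0$. It is \emph{consistent} with the state if
\begin{itemize}
\item[(a)] all $\bm y_j$ and $\bm w_j$ lie in $\cE(\cF)$;
\item[(b)] the pairs $(\bm y_j,\bm w_j)$ belonging to the same time are mutually compatible;
\item[(c)] $\ip{\bm y_j-\bm u_Y(t_j)}{\bm w_j-\bm u_Y'(t_j)}<0$ for every $j$ and every candidate $Y$.
\end{itemize}

\begin{lemma}\label{lem:reply}
Let a record be consistent with $(\cF,X,\Sigma)$, where $\dim\cF\le m'-3m-1$, and let $(t,\gamma,\bm z)$ be a query with $t>0$. Then there are a pair $(\bm y,\bm w)$ with $\bm y=\bm z+\gamma\bm w$ and a state $(\cF',X',\Sigma')$ with which the record extended by $(t,\bm y,\bm w)$ is consistent. Every new candidate is an old candidate, and
\[
\dim\cF'\le\dim\cF+2m+1,\qquad \det\Sigma'=\kappa\det\Sigma .
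\]
\end{lemma}

\begin{proof}
Let $\cF_1$ be spanned by $\cF$ and the rows of $\re\bm z$ and $\im\bm z$. Choose a unit vector $\bm e\perp\cF_1$. Put $\bm\xi=(t^\Lambda)^\top\bm\ell$ and $\alpha=\bm\xi^\top\Sigma\bm\xi>0$, and define
\[
\bm v=\sqrt{\frac{1-\kappa}\alpha}\,\Sigma\bm\xi,\qquad
\cF'=\cF_1\oplus\mathbb R\bm e,\qquad X'=X+\bm v\bm e^\top,\qquad \Sigma'=\Sigma-\bm v\bm v^\top .
\]
Since $\bm v^\top\Sigma^{-1}\bm v=1-\kappa$, the matrix $\Sigma'$ is positive definite and $\det\Sigma'=\kappa\det\Sigma$. Moreover,
\begin{equation}
(\bm\xi^\top\bm v)^2=(1-\kappa)\alpha,\qquad \bm\xi^\top\Sigma'\bm\xi=\kappa\alpha .
\label{eq:xi}
\end{equation}
A new candidate has the form $Y=X+\bm v\bm e^\top+Z$, where the three terms lie in the mutually orthogonal spaces $\cE(\cF_1)$, $\cE(\mathbb R\bm e)$ and $\cE(\cF')^\perp$. As $(\bm v\bm e^\top+Z)(\bm v\bm e^\top+Z)^\top=\Sigma$, it is also an old candidate. So the old record remains consistent, and we only have to choose $(\bm y,\bm w)$. Below, $j$ runs over the entries with $t_j=t$.

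\emph{Case $\gamma=0$.} Here $\bm y=\bm z$. If $\bm z=\bm y_j$ for some $j$, we take $\bm w=\bm w_j$. Otherwise, Lemma~\ref{lem:ext}(i) in $\cE(\cF_1)$ gives $\bm w_0\in\cE(\cF_1)$ such that $(\bm z,\bm w_0)$ is compatible with all $(\bm y_j,\bm w_j)$. Put $\bm w=\bm w_0+\Theta\,t^B\bm v\bm e^\top$. The added term is orthogonal to $\cE(\cF_1)$, so (b) holds. Furthermore,
\[
\ip{\bm z-\bm u_Y(t)}{\bm w-\bm u_Y'(t)}=\ip{\bm z-\bm u_Y(t)}{\bm w_0-\bm u_Y'(t)}-\Theta\|t^B\bm v\|^2 .
\]
The candidates form a bounded set, so (c) holds for large $\Theta$.

\emph{Case $\gamma>0$.} Let $\tau=\gamma/t$ and $A_\pm=(I\pm\tau B)t^B$, so that $\bm u_Y(t)\pm\gamma\bm u_Y'(t)=A_\pm Y$. Note that $t^B=t^{\ii}t^\Lambda$ with $|t^{\ii}|=1$. By \eqref{eq:B}, \eqref{eq:anystep} and \eqref{eq:xi},
\[
\|A_+Z\|^2-\|A_-Z\|^2=2\tau\|\bm\xi^\top Z\|^2=2\kappa\tau\alpha,\qquad
\|A_-\bm v\|^2\ge4\kappa\tau(1-\kappa)\alpha .
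\]
Since $\kappa<1/2$, the number
\[
\rho^2\equiv\|A_-\bm v\|^2+\|A_-Z\|^2-\|A_+Z\|^2
\]
is positive, and it is the same for all candidates. Choose a unit vector $E\in\cE(\mathbb R\bm e)$ and put
\[
\bm q_-=A_-X+\rho E,\qquad \bm q_+=A_+X' .
\]
Both points lie in $\cE(\cF')$. For any pair $(\bm y,\bm w)$, write $\bm y^\pm=\bm y\pm\gamma\bm w$. If $\bm y^-\in\cE(\cF_1)$ and $\bm y^+\in\cE(\cF')$, then orthogonality gives, for every candidate,
\begin{align}
4\gamma\ip{\bm y-\bm u_Y(t)}{\bm w-\bm u_Y'(t)}
&=\|\bm y^+-A_+Y\|^2-\|\bm y^--A_-Y\|^2\notag\\
&=\|\bm y^+-\bm q_+\|^2-\|\bm y^--A_-X\|^2-\rho^2\notag\\
&=\|\bm y^+-\bm q_+\|^2-\|\bm y^--\bm q_-\|^2 .
\label{eq:surr}
\end{align}
Similarly, for any two pairs,
\begin{equation}
4\gamma\ip{\bm y-\bm y_j}{\bm w-\bm w_j}=\|\bm y^+-\bm y_j^+\|^2-\|\bm y^--\bm y_j^-\|^2 .
\label{eq:Cayley}
\end{equation}
By (a)--(c) and these identities, the finite map $\bm y_j^-\mapsto\bm y_j^+$, $\bm q_-\mapsto\bm q_+$ is well defined and has Lipschitz constant less than $1$. Let $\bm\Phi:\cE(\cF')\to\cE(\cF')$ be its Kirszbraun extension. We define the reply by $\bm y^-=\bm z$ and $\bm y^+=\bm\Phi(\bm z)$. Then (a) holds, and (b) follows from \eqref{eq:Cayley}. Since $\rho\ne0$, we have $\bm z\ne\bm q_-$, so (c) follows from \eqref{eq:surr}.
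\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}
We start with the empty record and the state
\[
\cF=\{\bm0\},\qquad X=O,\qquad \Sigma=m^{-1}M^2e^{-2C_1p}I .
\]
All its candidates have norm $Me^{-C_1p}$. We run the algorithm, and answer queries with $t>0$ by Lemma~\ref{lem:reply}. The dimension condition holds each time by the choice of $m'$. To a query with $t=0$, we reply $\bm y=\bm z$ and $\bm w=\bm0$, leaving the state unchanged. The Jacobian is always reported to be zero.

Let $(\cF,X,\Sigma)$ be the final state and $\widetilde{\bm x}$ the output. Since $\dim\cF\le m'-3m$, there is a candidate $Y=X+Z$ such that the rows of $Z$ are also orthogonal to those of $\re\widetilde{\bm x}$ and $\im\widetilde{\bm x}$. Put $\bm u=\bm u_Y$, so that $\bm u(1)=Y$. By the arithmetic-geometric mean inequality, \eqref{eq:B} and $m=pJ$,
\begin{equation}
\|\bm u(1)-\widetilde{\bm x}\|^2\ge\|Z\|^2=\tr\Sigma\ge m(\det\Sigma)^{1/m}
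\ge M^2e^{-2C_1p}\kappa^{Q/m}\ge M^2e^{-2C_1p-CQ/p}.
\label{eq:final}
\end{equation}
As $p=\lceil\sqrt Q\rceil$, this is the required bound.

It remains to find a problem that has the solution $\bm u$ and produces these replies. For each positive query time $\tau$, apply Lemma~\ref{lem:ext}(ii) in $\mathcal H$ to the pairs recorded at $\tau$ together with $(\bm u(\tau),\bm u'(\tau))$. They are compatible by (b) and (c). Call the resulting map $\bm F_\tau$. Choose a continuous function $b_\tau\ge0$ on $[0,1]$ that equals $1$ at $\tau$ and vanishes at $0$ and at the other query times. Define
\[
\bm f(t,\bm x)=\bm u'(t)+\sum_\tau b_\tau(t)\bigl\{\bm F_\tau(\bm x-\bm u(t)+\bm u(\tau))-\bm u'(\tau)\bigr\}.
\]
This function is continuous, and it is dissipative and Lipschitz in $\bm x$. Since $\bm f(t,\bm u(t))=\bm u'(t)$ and $\bm u(0)=\bm0$, the solution is $\bm u$. Assumption~\ref{as:DE} holds by Lemma~\ref{lem:class}. Finally, $\bm f(0,\cdot)=\bm0$ and $\bm f(\tau,\cdot)=\bm F_\tau$. Since \eqref{eq:step} has a unique solution, all our replies, including the Jacobians, are the true ones. The algorithm therefore returns $\widetilde{\bm x}$ on this problem, and \eqref{eq:final} completes the proof. \qed

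\section{Conclusion}\label{sec:concl}
We showed that a frequency filter makes the Gauss--Seidel type iteration for DE Sinc-collocation converge for all dissipative problems once $N\ge N_0$, while the accuracy for solutions in the DE class remains almost exponential. For $\beta<\pi\cos d$ and unrestricted dimension, no deterministic algorithm can reduce the worst-case number of implicit steps by more than a factor $O((\log\log(1/\varepsilon))^2)$.

Several questions remain. We have not closed this last gap. The lower bound does not cover randomized algorithms, a fixed dimension, or right-hand sides with prescribed bounds on their derivatives. We have also neither evaluated $N_0$ nor made numerical experiments, so the best filter for moderate $N$ is still to be determined.

\appendix
\section{A lemma on the DE transformation}
The following standard facts are included for completeness.

\begin{lemma}\label{lem:phi}
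Let $0<d<\pi/2$ and $0<\beta<\pi\cos d$. On the strip $|\im s|\le d$, the function $\phi$ is analytic, bounded and free of zeros. It satisfies $\phi(s)+\phi(-s)=1$, $\phi'(s)=\pi\cosh(s)\phi(s)\phi(-s)$, and
\[
\cosh(\re s)\,|\phi(s)|\le Ce^{-\beta\cosh\re s}\quad(\re s\le0),\qquad
|\phi'(s)|\le Ce^{-\beta\cosh\re s}.
\]
\end{lemma}

\begin{proof}
The two identities follow by direct calculation. Let $s=y+\ii y'$. At a pole, $\sinh s$ is an odd multiple of $\ii$. This requires $\sinh y\cos y'=0$ and $|\cosh y\sin y'|\ge1$, which is impossible for $|y'|<\pi/2$. For $y\le0$, we have $|e^{-\pi\sinh s}|\ge\exp(\pi\cos d\,|\sinh y|)$. This gives the first inequality for large $-y$, and compactness gives it for the remaining $y\le0$. Boundedness and the second inequality then follow from the two identities.
\end{proof}

\section{Proof of Theorem~\ref{th:div}}\label{app:div}
Split the $m\times m$ matrix $(\sigma(i-j))$ as $E+F$, where $E$ is lower triangular and $F$ is strictly upper triangular. Let $D=\operatorname{diag}(h\varphi'(jh))$. The iteration matrix is $-(\lambda^{-1}D^{-1}+E)^{-1}F$, which tends to $-E^{-1}F$ as $\lambda\to\infty$.

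For $k\ge1$, put $u_k=\sigma(k)-1=-\sigma(-k)$. The classical formula
\[
\frac\pi2-\mathrm{Si}(y)=\int_0^\infty\frac{s\sin y+\cos y}{1+s^2}\,e^{-ys}\dd s\qquad(y>0),
\]
which is derived in \cite[Appendix A]{YT}, gives
\[
u_k=\frac{(-1)^{k+1}}\pi\int_0^\infty\frac{e^{-k\pi s}}{1+s^2}\dd s,\qquad \frac1{4\pi^2k}\le|u_k|\le\frac1{\pi^2k}.
\]
The matrix $E$ is generated by $V(z)=W(z)+\sum_{k\ge1}u_kz^k$. We have $V(0)=1/2$, and $V(z)\to-\infty$ as $z\downarrow-1$. So $V$ has a zero in $(-1,0)$. Consequently, the Taylor coefficients $v_k$ of $1/V$, which are the entries of $E^{-1}$, satisfy $\limsup|v_k|^{1/k}>1$. Now
\[
T_m\equiv\tr(-E^{-1}F)=\sum_{k=1}^{m-1}(m-k)u_kv_k,\qquad T_{m+1}-2T_m+T_{m-1}=u_mv_m .
\]
Hence $\limsup|T_m|^{1/m}>1$. The spectral radius of $-E^{-1}F$ is at least $|T_m|/m$, and the theorem follows from the continuity of eigenvalues. \qed

\end{document}
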